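# Clustering Inequalities for the Matrix Stick-Breaking Process

Claude

*Autonomous unpublished manuscript*

When regression coefficients are clustered across related studies, agreement on some predictors should be evidence of agreement on others. For the matrix stick-breaking process (MSBP), Dunson, Xue and Carin established this for one pair of studies and two predictors. We extend their result to arbitrary numbers of studies and predictors, for the untruncated process with nonatomic base measures. Every pattern of ties is shown to be at least as probable as it would be if its blocks tied independently. Conditioning on ties for other predictors, with one arbitrary group of studies per predictor, never lowers the probability that a given group ties. All cases of equality are identified. For fixed precision parameters, we also show that no information about other predictors can raise a group's tie probability to its Dirichlet process value. Repeated ties of the same group on $k$ predictors approach that value at rate $(\log k)/k$, with an explicit constant.

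**Key Words:** Correlation inequality; Dirichlet process; Local clustering; Meta analysis; Random partition; Separate exchangeability.

## 1. Introduction

Studies combined in a meta analysis often agree about some predictor effects and disagree about others. Let $\theta_{mj}$ be the coefficient of predictor $j$ ($j=1,\dots,p$) in study $m$ ($m=1,\dots,M$). A single Dirichlet process (DP; Ferguson, 1973) on the coefficient vectors forces two studies to share all of their coefficients or none. Separate DPs for the predictors remove this restriction, but then a tie for one predictor says nothing about the next.

The matrix stick-breaking process (MSBP) of Dunson, Xue and Carin (2008), hereafter DXC, was designed to lie between these extremes; see also Xue, Dunson and Carin (2007). Its central clustering property, Theorem 4 in the manuscript version of DXC, is

$$\Pr(\theta_{mj}=\theta_{m'j}\mid\theta_{mj'}=\theta_{m'j'})>\Pr(\theta_{mj}=\theta_{m'j})=\frac{1}{(\alpha+1)(\beta+2)-1},\tag{1}$$

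for $m\ne m'$ and $j\ne j'$, where $\alpha$ and $\beta$ are precision parameters. They obtain (1) by computing both sides.

Later work has examined such comparisons for broad classes of priors. Rebaudo, Lin and Müller (2021) show that separate exchangeability allows a tie between two units to favor a tie between those same units in another column. Franzolini, De Iorio and Eriksson (2023) obtain pairwise comparisons across two layers under conditional partial exchangeability, and Dombowsky and Dunson (2023) calculate the expected Rand index for a product centered DP. These comparisons follow a pair of units across two partitions. We know of no extension of (1) for the MSBP to general collections of ties.

Symmetry alone cannot supply one. Suppose each study is independently of type 1 or 2, with equal probabilities. Independently for each predictor, a type 1 study chooses uniformly between two fixed values. A type 2 study takes a third fixed value with probability $2/3$, and otherwise a value of its own. This array is separately exchangeable. Given the type of study 1, a tie of $\{1,2\}$ on one predictor and a tie of $\{1,3,4\}$ on another are independent, with probabilities $(1/4,1/16)$ or $(2/9,2/27)$. The two ties are therefore negatively correlated.

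We show that this cannot happen under the MSBP, by extending (1) in two ways. Theorem 1 extends its product form to every pattern of ties. Theorem 2 extends its conditional form to any number of predictors, each carrying one tied group, where the groups may have any sizes and overlaps. Theorem 3 then determines how much a tie probability can gain from other predictors, and how quickly the limit is approached.

Section 2 reviews the prior and states the results. Section 3 gives a numerical example, and Section 4 describes what remains open. All proofs are in the Appendix.

## 2. Clustering under the Matrix Stick-Breaking Process

### 2.1 Background

Fix $\alpha,\beta\in(0,\infty)$ and nonatomic base measures $G_{0j}$. Under the untruncated MSBP, the $\theta_{mj}$ are conditionally independent draws from

$$G_{mj}=\sum_{h=1}^\infty U_{mh}W_{jh}\prod_{l<h}(1-U_{ml}W_{jl})\,\delta_{\Theta_{jh}},\tag{2}$$

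where $U_{mh}\sim\text{beta}(1,\alpha)$, $W_{jh}\sim\text{beta}(1,\beta)$ and $\Theta_{jh}\sim G_{0j}$ are mutually independent. We write $u=1/(1+\alpha)$, let $W$ denote a generic $\text{beta}(1,\beta)$ variable, and let $\mu_r(\lambda)=\prod_{l=1}^r l/(l+\lambda)$ be the $r$th moment of $\text{beta}(1,\lambda)$.

Call $(m,j)$ a *cell*. As in the data augmentation of DXC, the coefficients can be allocated in rounds. Given the beta variables, place each cell in a random set $D_h$ with probability $U_{mh}W_{jh}$, independently over cells and rounds. Then set $\theta_{mj}=\Theta_{jh}$ for the first $h$ with $(m,j)\in D_h$. Marginally, $D_1,D_2,\dots$ are iid copies of a random set $D$ satisfying

$$\Pr(C\subseteq D)=\prod_{m=1}^M\mu_{C_{m\cdot}}(\alpha)\prod_{j=1}^p\mu_{C_{\cdot j}}(\beta),\tag{3}$$

where $C_{m\cdot}$ and $C_{\cdot j}$ count the cells of $C$ in row $m$ and column $j$. Since $G_{0j}$ is nonatomic, almost surely two coefficients in column $j$ are equal exactly when they are allocated in the same round.

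### 2.2 Basic Properties

A *group* is a set $A$ of at least two studies, and $\mathcal T(A,j)$ is the event that the $\theta_{mj}$, $m\in A$, are all equal. We call $A\times\{j\}$ a *block*. A *tie pattern* $\mathcal P$ is a family of pairwise disjoint blocks, and $\tau(\mathcal P)$ is the probability that every block of $\mathcal P$ is tied. Different blocks may involve the same studies or the same predictor, and they are not required to take different values. Any system of equalities $\theta_{mj}=\theta_{m'j}$ is equivalent to a tie pattern.

*Lemma 1.* For $\mathcal Q\subseteq\mathcal P$, the probability that $D$ contains every block of $\mathcal Q$ and is disjoint from the other blocks of $\mathcal P$ is

$$q_{\mathcal P}(\mathcal Q)=\sum_{C:\ \cup\mathcal Q\subseteq C\subseteq\cup\mathcal P}(-1)^{|C|-|\cup\mathcal Q|}\Pr(C\subseteq D).$$

We have $\tau(\emptyset)=1$ and, for nonempty $\mathcal P$,

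$$\tau(\mathcal P)=\frac{1}{1-q_{\mathcal P}(\emptyset)}\sum_{\emptyset\ne\mathcal Q\subseteq\mathcal P}q_{\mathcal P}(\mathcal Q)\,\tau(\mathcal P\setminus\mathcal Q).\tag{4}$$

In particular, a group of size $n$ ties with probability

$$z_n=\frac{u^n\,\mathbb E(W^n)}{1-\mathbb E\{(1-uW)^n\}}.\tag{5}$$

Thus every $\tau(\mathcal P)$ is an explicitly computable rational function of $\alpha$ and $\beta$, and $z_2$ is the right side of (1). As $\alpha\to0$, $z_n$ converges to

$$z_n^*=\mu_{n-1}(\beta)=\frac{(n-1)!}{(\beta+1)\cdots(\beta+n-1)},$$

the probability that $n$ draws from a DP with precision $\beta$ coincide.

### 2.3 Joint Clustering Properties

Inequality (1) says that two particular ties occur together with probability greater than $z_2^2$. Theorem 1 gives the corresponding statement for all patterns.

*Theorem 1.* Under (2), every tie pattern $\{A_1\times\{j_1\},\dots,A_k\times\{j_k\}\}$ satisfies

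$$\Pr\Big\{\bigcap_{r=1}^k\mathcal T(A_r,j_r)\Big\}\ \ge\ \prod_{r=1}^k\Pr\{\mathcal T(A_r,j_r)\}.\tag{6}$$

Equality holds if and only if the groups $A_r$ are pairwise disjoint and the predictors $j_r$ are distinct.

The case $k=2$, $A_1=A_2=\{m,m'\}$ is (1). DXC assign hyperpriors to the precision parameters in their data analysis, and the inequality survives this step.

*Corollary 1.* Inequality (6) also holds for the marginal probabilities when $\alpha$ and $\beta$ have independent proper priors on $(0,\infty)$.

For pairs on distinct predictors, the left side of (6) is the homomorphism density of a multigraph in a nonnegative kernel. In that case (6) has the form of the inequalities studied by Sidorenko (1993, 2021). Our proof depends on the particular structure of (2), and we make no claim about general kernels.

### 2.4 Conditional Clustering Properties

With more than two blocks, (6) does not determine whether known ties favor a further one. Theorem 2 answers this question when each conditioning predictor carries one group.

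*Theorem 2.* Let $j,j_1,\dots,j_k$ be distinct predictors, and let $B,A_1,\dots,A_k$ be arbitrary groups, with repetitions allowed. Under (2),

$$\Pr\Big\{\mathcal T(B,j)\ \Big|\ \bigcap_{r=1}^k\mathcal T(A_r,j_r)\Big\}\ \ge\ \Pr\{\mathcal T(B,j)\},\tag{7}$$

with equality if and only if $B$ is disjoint from $A_1\cup\dots\cup A_k$. The same conclusions hold if the two beta distributions in (2) are replaced by any two distributions on $(0,1)$, provided that the distribution of $U_{mh}$ is nondegenerate.

Hence the members of $B$ need never have tied with one another. It is enough that one of them has tied with some other study. The last sentence of the theorem shows that this borrowing of information comes from the product form of the weights, and does not rely on beta moments.

### 2.5 Limits to Borrowing of Information

We next ask how large the left side of (7) can be. For a group $B$ of size $n$, let

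$$r_k=\Pr\{\mathcal T(B,k+1)\mid\mathcal T(B,1)\cap\dots\cap\mathcal T(B,k)\},$$

which does not depend on $p$ as long as $p>k$.

*Theorem 3.* Under (2), with $\alpha,\beta$ fixed, let $H$ be any event of positive probability determined by the coefficients of predictors other than $j$. Then

$$\Pr\{\mathcal T(B,j)\mid H\}<z_n^*.$$

Moreover, $r_k$ increases strictly from $r_0=z_n$ to $z_n^*$, and

$$z_n^*-r_k\ \sim\ z_n^*\,\frac{n\alpha}{\log(1+n/\beta)}\,\frac{\log k}{k}\qquad(k\to\infty).\tag{8}$$

Theorems 2 and 3 place the conditional probability in (7) in $[z_n,z_n^*)$, and neither endpoint can be improved uniformly over the conditioning ties. The upper endpoint depends only on $\beta$ and $n$, while $\alpha$ controls the speed of approach. In particular, two studies that agree on any number of predictors still disagree on the next with probability greater than $\beta/(1+\beta)$.

## 3. Numerical Example

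Take $\alpha=\beta=1$, so that $z_2=1/5$ and $z_2^*=1/2$. Table 1 applies Lemma 1 to two-block patterns $\mathcal P$, consisting of the target tie $\theta_{11}=\theta_{21}$ and one known tie.

| Known tie | $q_{\mathcal P}(\emptyset)$ | $q_{\mathcal P}$(either block alone) | $q_{\mathcal P}(\mathcal P)$ | Conditional probability |
|---|---|---|---|---|
| $\theta_{12}=\theta_{22}$ | $233/648$ | $26/648$ | $8/648$ | $92/415\approx0.222$ |
| $\theta_{12}=\theta_{32}$ | $151/432$ | $19/432$ | $4/432$ | $58/281\approx0.206$ |
| $\theta_{31}=\theta_{41}$ | $93/240$ | $8/240$ | $3/240$ | $31/147\approx0.211$ |

Table 1: Conditional probability of $\theta_{11}=\theta_{21}$ when $\alpha=\beta=1$.

All three values exceed $1/5$, although only the first is covered by (1). If the two studies agree on $k$ other predictors, the probability tends to $1/2$, with a gap asymptotic to $(\log k)/(k\log3)$.

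## 4. Discussion

The positive dependence that motivated the MSBP extends to all tie patterns in the sense of (6), and to arbitrarily many conditioning predictors in the sense of (7). Theorem 3 is relevant to prior elicitation, since a fixed $\beta$ sets a ceiling on the predicted agreement between studies, however similar they have proved to be.

We have not proved (7) when several separate groups are tied on the same conditioning predictor. More generally, we do not know whether the events defined by any two tie patterns are nonnegatively correlated. Our proofs also use the fact that the rounds are identically distributed, so they do not cover finite truncations of the MSBP.

## Appendix: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

The formula for $q_{\mathcal P}$ is inclusion–exclusion. Every block of $\mathcal P$ is tied exactly when $D_1$ contains or misses each block, and the missed blocks are tied by the rounds $D_2,D_3,\dots$. Since the rounds are iid,

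$$\tau(\mathcal P)=\sum_{\mathcal Q\subseteq\mathcal P}q_{\mathcal P}(\mathcal Q)\,\tau(\mathcal P\setminus\mathcal Q).$$

For nonempty $\mathcal P$ we have $q_{\mathcal P}(\emptyset)<1$, and (4) follows. For a single block $Q$, (4) gives

$$z_{|Q|}=\Pr(Q\subseteq D)/\Pr(Q\cap D\ne\emptyset),\tag{9}$$

which is (5).

### A.2 Proof of Theorem 1 and Corollary 1

We first express $D$ through independent failures. This is a shock representation of the Marshall and Olkin (1967) type. For its connection with infinite divisibility, see Mai, Scherer and Shenkman (2013).

*Step 1: Representation of $D$.* For $\lambda>0$, define a measure on $(0,\infty)$ by

$$\nu_\lambda(dt)=\frac{e^{-t}(1-e^{-\lambda t})}{t(1-e^{-t})}\,dt.$$

By Frullani's integral, for integers $r\ge0$,

$$\int(1-e^{-rt})\,\nu_\lambda(dt)=\sum_{l=1}^r\int_0^\infty\frac{e^{-lt}-e^{-(l+\lambda)t}}{t}\,dt=-\log\mu_r(\lambda).$$

A *line* $L$ is a row or column of cells. Put $\lambda_L=\alpha$ for a row and $\lambda_L=\beta$ for a column. A *component* is a pair $(L,K)$ with $\emptyset\ne K\subseteq L$, and we set

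$$\gamma_{L,K}=\int(1-e^{-t})^{|K|}e^{-t|L\setminus K|}\,\nu_{\lambda_L}(dt)\in(0,\infty).$$

For any set $C$ of cells, the binomial theorem gives

$$\sum_{K\subseteq L:\ K\cap C\ne\emptyset}\gamma_{L,K}=\int(1-e^{-t|C\cap L|})\,\nu_{\lambda_L}(dt)=-\log\mu_{|C\cap L|}(\lambda_L).\tag{10}$$

Let $X$ be a random set containing each component $(L,K)$ independently with probability $1-e^{-\gamma_{L,K}}$. For a cell $c$, let $I_c$ be the set of components with $c\in K$, and define

$$D(X)=\{c:I_c\cap X=\emptyset\}.$$

By (10), $D(X)$ has the inclusion probabilities (3). These determine the distribution of a finite random set, so $D(X)$ is distributed as $D$.

*Step 2: An inequality for one round.* We claim that

$$\sum_{\mathcal Q\subseteq\mathcal P}q_{\mathcal P}(\mathcal Q)\prod_{Q\in\mathcal Q}z_{|Q|}^{-1}\ \ge\ 1,\tag{11}$$

with strict inequality if two blocks of $\mathcal P$ meet a common line.

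For a set $Y$ of components, write $P(Y)=\Pr(X=Y)$ and $\omega(Y)=\prod_{(L,K)\in Y}(e^{\gamma_{L,K}}-1)$. For a block $Q$, let $I_Q=\bigcup_{c\in Q}I_c$ and

$$\mathcal Y_Q=\{Y\subseteq I_Q:\ Y\cap I_c=\emptyset\text{ for some }c\in Q\}.$$

The set $D(X)$ meets $Q$ exactly when $X\cap I_Q\in\mathcal Y_Q$, and contains $Q$ exactly when $X\cap I_Q=\emptyset$. Since $\Pr(X\cap I_Q=Y)=\omega(Y)\Pr(X\cap I_Q=\emptyset)$, equation (9) becomes

$$z_{|Q|}^{-1}=\sum_{Y\in\mathcal Y_Q}\omega(Y).$$

Call a set $X'$ of components *admissible* if $D(X')$ contains or misses each block of $\mathcal P$. The left side of (11) equals

$$\sum_{X'\text{ admissible}}\ \sum_{(Y_Q)}P(X')\prod_Q\omega(Y_Q),\tag{12}$$

where the inner sum chooses one $Y_Q\in\mathcal Y_Q$ for each block $Q\in\mathcal P$ contained in $D(X')$.

We now repair an arbitrary set of components while keeping a record from which it can be recovered, a device in the spirit of Moser and Tardos (2010). Order the blocks and start from $X=X_0$. As long as some block meets $D(X)$ without being contained in it, take the first such block $Q$, record $Y_Q=X\cap I_Q\in\mathcal Y_Q$, and replace $X$ by $X\setminus I_Q$.

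After this step $Q\subseteq D(X)$, and $D(X)$ can only grow afterwards. Each block is therefore treated at most once, and the procedure stops at an admissible $X'$. Put $Y_Q=\emptyset$ for the untreated blocks contained in $D(X')$.

By construction, $X_0$ is the disjoint union of $X'$ and the sets $Y_Q$. Hence $X_0\mapsto(X',(Y_Q))$ is injective, and

$$P(X_0)=P(X')\prod_Q\omega(Y_Q).$$

The terms of (12) in the image of this map sum to one, which proves (11).

Suppose that distinct blocks $Q,Q'$ have cells $c,c'$ on a common line $L$, and let $\xi=(L,\{c,c'\})$. The blocks are disjoint and have at least two cells each, so each has a cell outside $\{c,c'\}$. Thus $\{\xi\}\in\mathcal Y_Q\cap\mathcal Y_{Q'}$. Consider the term of (12) with $X'=\emptyset$, $Y_Q=Y_{Q'}=\{\xi\}$ and all other records empty. It is positive, and it lies outside the image because its records are not disjoint. So (11) is strict.

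*Step 3: Induction.* Let $\rho(\mathcal P)=\tau(\mathcal P)/\prod_{Q\in\mathcal P}z_{|Q|}$, so that $\rho(\emptyset)=1$. Suppose $\rho\ge1$ for all proper subpatterns of a nonempty $\mathcal P$. By (4) and (11),

$$\{1-q_{\mathcal P}(\emptyset)\}\rho(\mathcal P)=\sum_{\mathcal Q\ne\emptyset}q_{\mathcal P}(\mathcal Q)\,\rho(\mathcal P\setminus\mathcal Q)\prod_{Q\in\mathcal Q}z_{|Q|}^{-1}\ \ge\ 1-q_{\mathcal P}(\emptyset).$$

This proves (6), with strict inequality when two blocks share a study or a predictor. If no two blocks do, their tie events depend on disjoint families of independent variables, and equality holds. Theorem 1 follows.

For Corollary 1, rewrite (5) as $1/z_n=\mathbb E\{g(u\widetilde W)\}$, where $\widetilde W\sim\text{beta}(n+1,\beta)$ and

$$g(v)=v^{1-n}\sum_{i=0}^{n-1}(1-v)^i.$$

The function $g$ is decreasing, $u$ decreases with $\alpha$, and $\widetilde W$ decreases stochastically with $\beta$. Hence each $z_n$ is decreasing in both parameters. Decreasing functions of independent variables are nonnegatively correlated (Harris, 1960), so $\mathbb E\prod_r z_{|A_r|}\ge\prod_r\mathbb E z_{|A_r|}$ under the hyperprior. Integrating (6) completes the proof.

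### A.3 Proof of Theorem 2

We work with general distributions on $(0,1)$, writing $u=\mathbb E(U_{mh})$ and $w_n=\mathbb E(W^n)$. The derivation of (5) is unchanged. Let $\mathbf U_h=(U_{1h},\dots,U_{Mh})$ and $\mathbf U=(\mathbf U_1,\mathbf U_2,\dots)$. For a group $A$, define

$$a_A(x)=w_{|A|}\prod_{m\in A}x_m,\qquad b_A(x)=\mathbb E\prod_{m\in A}(1-Wx_m),\qquad \Lambda_{A,h}=\prod_{l<h}b_A(\mathbf U_l).$$

Given $\mathbf U$, the columns of coefficients are independent, and

$$Z_A:=\Pr\{\mathcal T(A,j)\mid\mathbf U\}=\sum_{h=1}^\infty\Lambda_{A,h}\,a_A(\mathbf U_h).\tag{13}$$

Since $0\le a_A\le1-b_A$, this series lies in $[0,1]$ for every array. Also $\Lambda_{A,h}$ decreases to zero almost surely, because its mean decays geometrically. Thus

$$\sum_{h=1}^\infty\Lambda_{A,h}\{1-b_A(\mathbf U_h)\}=1\quad\text{a.s.}\tag{14}$$

With $f=\prod_rZ_{A_r}$ and $n=|B|$, inequality (7) is equivalent to $\mathbb E\{f(Z_B-z_n)\}\ge0$.

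We exchange neighboring rounds separately within each study, and expand in the resulting signs. Such positive expansions are the method of Griffiths (1967) and Ginibre (1970) for ferromagnets.

*Step 1: A class of functions.* Fix $h$ and an array, and set

$$s_m=(U_{mh}+U_{m,h+1})/2,\qquad t_m=|U_{mh}-U_{m,h+1}|/2.$$

For $\varepsilon\in\{-1,1\}^M$, let $\mathbf U^{h,\varepsilon}$ be the array with $(U_{mh},U_{m,h+1})$ replaced by

$$(x_m,y_m)=(s_m+\varepsilon_mt_m,\ s_m-\varepsilon_mt_m).$$

Any bounded measurable function $F$ of the array has a unique expansion

$$F(\mathbf U^{h,\varepsilon})=\sum_{C\subseteq\{1,\dots,M\}}\widehat F(C)\prod_{m\in C}\varepsilon_m.$$

Call $F$ *$h$-positive* if all of these coefficients are nonnegative for every array. Sums and products of $h$-positive functions are $h$-positive, since $\varepsilon_m^2=1$. If $\varepsilon$ is uniform and independent of $\mathbf U$, then $\mathbf U^{h,\varepsilon}$ is distributed as $\mathbf U$. Every $h$-positive $F$ therefore satisfies

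$$\mathbb E(F)=\mathbb E\{\widehat F(\emptyset)\}\ge0.\tag{15}$$

Let $\mathcal K$ be the class of functions that are $h$-positive for every $h$. It is closed under products and contains each $U_{m1}$.

*Step 2: Each $Z_A$ belongs to $\mathcal K$.* By (13),

$$Z_A(\mathbf U^{h,\varepsilon})=c_0+c_1\{a_A(x)+b_A(x)a_A(y)\}+c_2\,b_A(x)b_A(y),$$

where $c_0,c_1,c_2\ge0$ do not depend on $\varepsilon$, and $c_1=\Lambda_{A,h}$. The product $d_m=x_my_m=s_m^2-t_m^2$ is also free of $\varepsilon$, and $0<d_m\le s_m$. Taking expectations only over $W$,

$$a_A(x)+b_A(x)a_A(y)=w_{|A|}\,\mathbb E\Big\{\prod_{m\in A}(s_m+\varepsilon_mt_m)+\prod_{m\in A}(s_m-Wd_m-\varepsilon_mt_m)\Big\}.$$

The coefficient corresponding to $C\subseteq A$ is

$$w_{|A|}\Big(\prod_{m\in C}t_m\Big)\,\mathbb E\Big\{\prod_{m\in A\setminus C}s_m+(-1)^{|C|}\prod_{m\in A\setminus C}(s_m-Wd_m)\Big\},\tag{16}$$

which is nonnegative because $0\le s_m-Wd_m\le s_m$.

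Next, let $W'$ be an independent copy of $W$. Then

$$b_A(x)b_A(y)=\mathbb E\prod_{m\in A}\{v_m+\varepsilon_mt_m(W'-W)\},\qquad v_m=1-(W+W')s_m+WW'd_m.$$

The variable $v_m$ is symmetric in $(W,W')$. It is nonnegative, being the average of $(1-Wx_m)(1-W'y_m)$ over the two values of $\varepsilon_m$. The coefficient corresponding to $C\subseteq A$ is

$$\Big(\prod_{m\in C}t_m\Big)\,\mathbb E\Big\{(W'-W)^{|C|}\prod_{m\in A\setminus C}v_m\Big\}.$$

This vanishes for odd $|C|$ by symmetry, and is nonnegative for even $|C|$. Hence $Z_A\in\mathcal K$.

*Step 3: Two moment inequalities.* For $F\in\mathcal K$, any set $C$ of studies and $w\in[0,1]$, we show that

$$\mathbb E\Big(F\prod_{m\in C}U_{m1}\Big)\ge u^{|C|}\mathbb E(F),\qquad \mathbb E\Big\{F\prod_{m\in C}(1-wU_{m1})\Big\}\le(1-wu)^{|C|}\mathbb E(F).\tag{17}$$

Consider the differences

$$\prod_{m\in C}U_{mh}-\prod_{m\in C}U_{m,h+1},\qquad \prod_{m\in C}(1-wU_{m,h+1})-\prod_{m\in C}(1-wU_{mh}).$$

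At $\mathbf U^{h,\varepsilon}$, each has the form $\prod(s_m'+\varepsilon_mt_m')-\prod(s_m'-\varepsilon_mt_m')$ with $s_m',t_m'\ge0$, so each is $h$-positive. Multiply by $F$ and apply (15). It follows that $\mathbb E(F\prod_CU_{mh})$ is nonincreasing in $h$, while $\mathbb E\{F\prod_C(1-wU_{mh})\}$ is nondecreasing.

For bounded $\psi$, the centered variables $\psi(\mathbf U_h)-\mathbb E\psi(\mathbf U_1)$ are orthogonal with a common variance. Bessel's inequality gives $\mathbb E\{F\psi(\mathbf U_h)\}\to\mathbb E(F)\,\mathbb E\psi(\mathbf U_1)$. Comparing the first term of each monotone sequence with its limit proves (17).

*Step 4: The first round.* Let $\delta(x)=a_B(x)-z_n\{1-b_B(x)\}$. We claim that

$$\mathbb E\{F\delta(\mathbf U_1)\}\ge0\qquad\text{for all }F\in\mathcal K.\tag{18}$$

Put $\Delta=u^{-1}\max_{m\in B}\mathbb E(FU_{m1})$. Apply the first part of (17) to $FU_{m1}\in\mathcal K$ and $C=B\setminus\{m\}$, for a maximizing $m$. This gives

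$$\mathbb E\{Fa_B(\mathbf U_1)\}\ge\Delta u^nw_n.\tag{19}$$

Enumerate $B$ in any order as $m_1,\dots,m_n$. By telescoping,

$$1-b_B(x)=\sum_{i=1}^n\mathbb E\Big\{Wx_{m_i}\prod_{l<i}(1-Wx_{m_l})\Big\}.$$

The second part of (17), applied to $FU_{m_i1}$, gives

$$\mathbb E\Big\{FU_{m_i1}\prod_{l<i}(1-wU_{m_l1})\Big\}\le(1-wu)^{i-1}u\Delta.\tag{20}$$

Multiply by $w$, integrate over the distribution of $W$, and sum over $i$ to obtain

$$\mathbb E[F\{1-b_B(\mathbf U_1)\}]\le\Delta\,[1-\mathbb E\{(1-uW)^n\}].\tag{21}$$

Now (18) follows from (19), (21) and (5).

*Step 5: Summation over rounds.* By (13), (14) and dominated convergence,

$$\mathbb E\{f(Z_B-z_n)\}=\sum_{h=1}^\infty\mathbb E\{f\Lambda_{B,h}\,\delta(\mathbf U_h)\}.\tag{22}$$

Step 2 shows that $f\in\mathcal K$. When $\mathbf U_1,\dots,\mathbf U_{h-1}$ are held fixed, $\Lambda_{B,h}$ is a nonnegative constant, and $f$ belongs to $\mathcal K$ as a function of $(\mathbf U_h,\mathbf U_{h+1},\dots)$. By (18), every term of (22) is nonnegative. This proves (7).

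*Step 6: Equality.* If $B$ is disjoint from all the $A_r$, then $Z_B$ and $f$ are independent, and equality holds.

Otherwise, relabel so that $m_1\in B\cap A_1$, and put $\widetilde f=fU_{m_21}\in\mathcal K$. Expand with $h=1$. By (16), $\widehat Z_{A_1}(\{m_1\})>0$ whenever $t_{m_1}>0$. The other factors of $\widetilde f$ have positive constant coefficients and no negative coefficients. So the coefficient $\chi$ of $\varepsilon_{m_1}$ in $\widetilde f$ is positive on $\{t_{m_1}>0\}$, an event of positive probability by nondegeneracy.

The monotonicity in Step 3 gives $\mathbb E(\widetilde fU_{m_12})\ge u\,\mathbb E(\widetilde f)$, and therefore

$$\mathbb E(\widetilde fU_{m_11})-u\,\mathbb E(\widetilde f)\ \ge\ \mathbb E\{\widetilde f(U_{m_11}-U_{m_12})\}=2\,\mathbb E(t_{m_1}\chi)>0.$$

Thus (20) is strict for $F=f$, $i=2$ and every $w>0$. The first term of (22) is then positive, and (7) is strict.

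### A.4 Proof of Theorem 3

Retain only the $n$ studies in $B$, and drop the subscript $B$ from $a,b,\Lambda$ and $Z$. Put

$$b_*=\frac{\beta}{\beta+n},\qquad \ell=-\log b_*,\qquad \kappa=\frac{n\alpha}{\ell},\qquad \gamma=\frac{n-1}{\beta+n-1}.$$

*Step 1: The upper bound.* For $x\in[0,1]^n$, let $N_x$ be a sum of independent $\text{Bernoulli}(x_m)$ variables. Since $\mathbb E(1-W)^r=\beta/(\beta+r)$,

$$b(x)=\mathbb E\frac{\beta}{\beta+N_x}\ge b_*,\qquad \frac{a(x)}{z_n^*}=\frac{n}{\beta+n}\Pr(N_x=n).$$

Consequently,

$$g(x):=1-b(x)-\frac{a(x)}{z_n^*}=\sum_{r=1}^{n-1}\frac{r}{\beta+r}\Pr(N_x=r)\ \ge\ \gamma\Pr(N_x=n-1).\tag{23}$$

By (13) and (14),

$$Y:=1-Z/z_n^*=\sum_{h=1}^\infty\Lambda_h\,g(\mathbf U_h)\in(0,1)\quad\text{a.s.}$$

The events $H$ and $\mathcal T(B,j)$ are independent given $\mathbf U$, so $\Pr\{\mathcal T(B,j)\mid H\}=\mathbb E(Z\mid H)<z_n^*$.

For each $J$ we have $Y\le\sum_{h\le J}g(\mathbf U_h)+\Lambda_{J+1}$. This bound tends to $b_*^J$ as the entries of $\mathbf U_1,\dots,\mathbf U_J$ tend to one, so $Y$ has essential infimum zero. In particular, $Z$ is nondegenerate. Since $r_k=\mathbb E(Z^{k+1})/\mathbb E(Z^k)$, the Cauchy–Schwarz inequality shows that $r_k$ is strictly increasing.

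*Step 2: The Laplace transform.* Let $\phi(t)=\mathbb E(e^{-tY})$ and $\eta(t)=-\phi'(t)/\phi(t)$. The function $\eta$ is the mean of $Y$ under exponential tilting, so it decreases to the essential infimum, zero.

We have $Y=g(\mathbf U_1)+b(\mathbf U_1)Y'$, where $Y'$ is a copy of $Y$ independent of $\mathbf U_1$. Thus $Y$ is a perpetuity (Vervaat, 1979), and

$$\phi(t)=\mathbb E\big[e^{-tg(\mathbf U_1)}\phi\{tb(\mathbf U_1)\}\big].\tag{24}$$

We split this expectation according to the value $x$ of $\mathbf U_1$.

If $\min_mx_m\le1/2$, then $\Pr(N_x=n)\le\Pr(N_x=n-1)$, and (23) gives $1-b(x)\le(1+\gamma^{-1})g(x)$. For large $t$, uniformly in such $x$,

$$\phi\{tb(x)\}\le\phi(t)\exp[t\{1-b(x)\}\eta(tb_*)]\le\phi(t)e^{tg(x)/2}.$$

This region contributes at most $\phi(t)\,\mathbb E\{e^{-tg(\mathbf U_1)/2}\}=o\{\phi(t)\}$ to (24).

On the remaining region, substitute $x_m=1-v_m/t$. Its contribution is

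$$t^{-n\alpha}\phi(tb_*)\int_{(0,t/2)^n}e^{-tg(x)}\,\frac{\phi\{tb(x)\}}{\phi(tb_*)}\prod_m\alpha v_m^{\alpha-1}\,dv.$$

For fixed $v$, (23) gives $tg(x)\to\gamma\sum_mv_m$, and throughout the region $tg(x)\ge\gamma2^{1-n}\sum_mv_m$. Also $0\le t\{b(x)-b_*\}\le\sum_mv_m$, so the ratio in the integrand lies between $\exp\{-\eta(tb_*)\sum_mv_m\}$ and one. By dominated convergence, the integral tends to $C_0=\{\Gamma(1+\alpha)\gamma^{-\alpha}\}^n$. Hence

$$\phi(t)\sim C_0\,t^{-n\alpha}\phi(tb_*).\tag{25}$$

*Step 3: The tilted mean.* Relations like (25) lead to squared logarithms, as in de Bruijn (1948). We need the derivative as well, so we argue directly. Let $\Phi=-\log\phi$ and

$$R(s)=\Phi(e^s)-\frac{\kappa s^2}{2}-\Big(\frac{\kappa\ell}{2}-\frac{\log C_0}{\ell}\Big)s.$$

Equation (25) says that $R(s)-R(s-\ell)\to0$. Since $R$ is continuous, telescoping gives $R(s)=o(s)$. For each fixed $\lambda>0$, it follows that

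$$\Phi(\lambda t)-\Phi(t)=\kappa\log\lambda\,\log t+o(\log t).$$

By concavity of $\Phi$, the left side is at most $(\lambda-1)t\eta(t)$. Divide by $\log t$, let $t\to\infty$, and then let $\lambda$ tend to one from each side. We obtain

$$\eta(t)\sim\kappa(\log t)/t,\qquad \Phi(t)\sim\tfrac12\kappa(\log t)^2.\tag{26}$$

*Step 4: Return to $r_k$.* We have

$$1-\frac{r_k}{z_n^*}=\frac{\mathbb E\{Y(1-Y)^k\}}{\mathbb E\{(1-Y)^k\}}.$$

On $\{Y\le k^{-2/3}\}$, $(1-Y)^k=e^{-kY}\{1+O(k^{-1/3})\}$ uniformly. On the complement, both $(1-Y)^k$ and $e^{-kY}$ are at most $\exp(-k^{1/3})$. By (26), this is negligible relative to both $\phi(k)$ and $\eta(k)\phi(k)$. The ratio is therefore asymptotic to $\eta(k)\sim\kappa(\log k)/k$, which proves (8).
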